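\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}

\title{Correlated Equilibria in Max-Polymatrix Games:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of Dai's theorem that polymatrix games in which each
player receives their largest edge payoff have the polynomial expectation
property, and hence a polynomial correlated equilibrium scheme. The first
claim follows in a few lines from the textbook formula for the distribution
of a maximum. For the second, Dai invokes the ``Ellipsoid Against Hope''
theorem. We prove that theorem too, for every succinct game of polynomial type
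with the polynomial expectation property. A perceptron loop and Gaussian
elimination produce an exact equilibrium, without the ellipsoid method, linear
programming duality, or a linear programming solver. The result extends to
every linear combination of the sorted edge payoffs.
\end{abstract}

\section{Background}

Dai \cite{dai} answered a question of Papadimitriou and Roughgarden \cite{pr}
in two steps: an algorithm for expected utilities, followed by an appeal to
the main theorem of \cite{pr}. Section~\ref{sec:max} replaces the first step,
and is a complete proof if one quotes that theorem as Dai does.
Section~\ref{sec:ce} replaces the quotation by an elementary proof. We begin
with the definitions and the earlier arguments.

\subsection{Succinct Games}

In a \emph{succinct game}, an input $z$ specifies $n$ players, finite action
sets $S_1,\dots,S_n$, and rational utilities $u_p(s)$ for the profiles
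$s\in S=\prod_pS_p$. The numbers $n$, $|S_p|$ and $u_p(s)$ are computable in
polynomial time. The game has \emph{polynomial type} if $n$ and
$m=\max_p|S_p|$ are bounded by a polynomial in the length of $z$.

\subsection{Correlated Equilibria}

The \emph{regret vector} $\rho(s)$ of a profile has one coordinate for each
player $p$ and each ordered pair of distinct actions $i,j\in S_p$:
\[
\rho(s)_{pij}=\mathbf 1[s_p=i]\,\bigl(u_p(j,s_{-p})-u_p(i,s_{-p})\bigr).
\]
Its dimension is $N=\sum_p|S_p|(|S_p|-1)$. A distribution on $S$ is a
\emph{correlated equilibrium} if $\E[\rho(s)]\le0$ in every coordinate. We use
the term \emph{polynomial correlated equilibrium scheme} in a strong sense: a
deterministic polynomial-time algorithm that lists the support and the
rational probabilities of an exact correlated equilibrium.

\subsection{Polynomial Expectation Property}

A succinct game has the \emph{polynomial expectation property} if
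$\E_{s\sim x}[u_p(s)]$ is computable in polynomial time from $z$, $p$ and a
rational product distribution $x=\prod_qx_q$.

\begin{theorem}[\cite{pr,jlb}]\label{thm:ce}
Every succinct game of polynomial type with the polynomial expectation
property has a polynomial correlated equilibrium scheme.
\end{theorem}

The argument of \cite{pr} runs the ellipsoid method on an infeasible dual
program, and then solves a second linear program built from the cuts. Stein,
Parrilo and Ozdaglar found a precision problem in it, which Jiang and
Leyton-Brown \cite{jlb} describe and repair by taking cuts from pure profiles.
Their proof, like its generalization by Farina and Pipis \cite{fp}, rests on
the finite-precision ellipsoid method, duality, and polynomial-time linear
programming. We keep their way of finding profiles and remove those three
tools.

\subsection{Polymatrix Games}

The input of a polymatrix game lists, for $n\ge2$ players, a rational payoff
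$U_{pq}(i,j)$ for all $p\ne q$, $i\in S_p$ and $j\in S_q$. Such games have
polynomial type. Ordinarily a player's edge payoffs are added. In
\emph{Max-Polymatrix},
\[
u_p(s)=\max_{q\ne p}U_{pq}(s_p,s_q).
\]

\section{Polynomial Expectation Property for Max-Polymatrix Games}
\label{sec:max}

Papadimitriou and Roughgarden asked whether this class has a correlated
equilibrium scheme. Dai's answer is the following.

\begin{theorem}[\cite{dai}]\label{thm:max}
Max-Polymatrix has the polynomial expectation property: an expected utility
takes $O(n^2m^2+nm^2\log m)$ arithmetic operations and comparisons on numbers
of polynomial length. Hence it has a polynomial correlated equilibrium scheme.
\end{theorem}

Dai splits into cases according to which opponent and action attain the
maximum. This calls for a tie-breaking rule and an invariant for a sweep that
deletes actions. We ask only whether the maximum is at most a given number.

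\begin{proof}
Fix $p$, and let $p$ play $i$ against $x_{-p}$. The maximum is at most $a$
exactly when every edge payoff is. By independence, this has probability
\begin{equation}\label{eq:cdf}
F(a)=\prod_{q\ne p}F_q(a),\qquad\text{where}\quad
F_q(a)=\sum_{j:\,U_{pq}(i,j)\le a}x_q(j).
\end{equation}
Let $a_1<\dots<a_h$, with $h\le nm$, be the distinct values of $U_{pq}(i,j)$
over all $q$ and $j$, and put $F(a_0)=0$. The maximum is one of these values,
so its expectation is
\begin{equation}\label{eq:mean}
E_p(i)=\sum_{\ell=1}^{h}a_\ell\bigl(F(a_\ell)-F(a_{\ell-1})\bigr).
\end{equation}
The expected utility is $\sum_ix_p(i)E_p(i)$.

For each $i$, sorting the values costs $O(nm\log(nm))$. One running sum per
opponent then gives all the $F_q(a_\ell)$, and their products, in $O(n^2m)$
operations. This proves the stated bound. Every probability computed has a
denominator dividing the product of the denominators in $x$, so all lengths
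are polynomial. The last claim follows from Theorem~\ref{thm:ce}, proved next.
\end{proof}

Identity \eqref{eq:cdf} is a standard fact about order statistics \cite{dn},
and we claim no novelty for it. A related route is to tabulate the running
maximum one opponent at a time, in the manner of the dynamic program for
action-graph games \cite{agg}.

\section{From Polynomial Expectation to Correlated Equilibria}
\label{sec:ce}

We now prove Theorem~\ref{thm:ce}. Assume $N\ge1$, since otherwise there is
only one profile. Let $V\subset\mathbb Z^N$ consist of the $N$ standard unit
vectors and all the regret vectors, each multiplied by the positive common
denominator of its entries. The running time of the utility algorithm supplies
a polynomially bounded integer $L\ge1$ such that every $g\in V$ has Euclidean
norm $|g|<R:=2^L$.

\emph{It suffices to write $0$ as a convex combination of vectors in $V$.}
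Such a combination cannot use only unit vectors. Dropping them leaves
$\sum_s\alpha_s\rho(s)\le0$ with $\alpha\ge0$ and $\alpha\ne0$, so $\alpha$
normalizes to a correlated equilibrium.

\subsection{Answering a Direction}

The first lemma is not new. The balance condition in its proof goes back to
\cite{hs,nm} and is used in \cite{pr}. The passage to a pure profile is from
\cite{jlb}.

\begin{lemma}\label{lem:answer}
Given $y\in\mathbb Q^N$, one can find in polynomial time a vector $g\in V$
with $y\cdot g\le0$, together with its profile if it comes from a regret
vector.
\end{lemma}

\begin{proof}
If $y$ has a negative coordinate, return that unit vector. Otherwise consider,
for each $p$, the Markov chain on $S_p$ that moves from $i$ to $j\ne i$ with
probability $y_{pij}/(1+\|y\|_1)$ and stays at $i$ with the remaining
probability. Gaussian elimination on a closed communicating class gives a
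stationary distribution $x_p$. Thus
$\sum_{j\ne i}x_p(i)y_{pij}=\sum_{j\ne i}x_p(j)y_{pji}$ for all $i$.

For any product distribution $x$, let $E_p(i)$ be the expected utility of $i$
against $x_{-p}$. Then
\[
\E_{s\sim x}[y\cdot\rho(s)]
=\sum_p\sum_{i\ne j}x_p(i)\,y_{pij}\bigl(E_p(j)-E_p(i)\bigr),
\]
which the polynomial expectation property lets us compute. For the stationary
distributions it is $0$, because the coefficient of each $E_p(i)$ vanishes.
Now replace the $x_p$, one at a time, by a pure action minimizing this
expectation. It never increases, so the final profile has
$y\cdot\rho(s)\le0$.
\end{proof}

\subsection{Approaching the Origin}

Algorithm~\ref{alg} keeps a weighted sum $b$ of the answers. It measures
lengths in a norm that shrinks along each answer, and scales the answers to
have about the same length in that norm. This forces the weights to grow
exponentially. We write $\|v\|_t^2=v^\top M_t^{-1}v$.

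\begin{algorithm}[ht]
\caption{Find a Convex Combination Near the Origin}\label{alg}
\begin{algorithmic}
\State $K\gets128N^2L$, \quad $T\gets K^2$, \quad $M_0\gets\Id$,
       \quad $b_0\gets0$
\For{$t=1,\dots,T$}
  \State $g_t\gets$ the answer of Lemma~\ref{lem:answer} to
         $M_{t-1}^{-1}b_{t-1}$; if $g_t=0$, return it with weight $1$
  \State $v_t\gets w_tg_t$, where $w_t\in\{2^k:k\in\mathbb Z\}$ is chosen so
         that $\frac1{8K}<\|v_t\|_{t-1}^2\le\frac1{2K}$
  \State $b_t\gets b_{t-1}+v_t$, \quad $M_t\gets M_{t-1}+v_tv_t^\top$
\EndFor
\State $y\gets M_T^{-1}b_T$
\State \Return $g_1,\dots,g_T$ with weights proportional to
       $\lambda_t=w_t(1-v_t\cdot y)$
\end{algorithmic}
\end{algorithm}

The loop is the second-order perceptron of Cesa-Bianchi, Conconi and Gentile
\cite{ccg}, in the form used by Sakaue \cite{sakaue}, with normalized steps.
Normalized rank-one updates are familiar from the ellipsoid method and its
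relatives \cite{rn,cai}, and certificates are extracted from oracle algorithms
in \cite{nor,rn,dvz}. What we add is the observation that, with steps this
short, the certificate is the explicit formula for $\lambda_t$ and the whole
loop runs in exact arithmetic.

\begin{lemma}\label{lem:near}
Algorithm~\ref{alg} runs in polynomial time and returns a convex combination
$r$ of vectors in $V$ with $|r|<R^{-N}$.
\end{lemma}

\begin{proof}
An early return gives $r=0$, so suppose that the loop finishes. Since
$M_t\succeq M_{t-1}\succeq\Id$, the norms $\|\cdot\|_t$ are nonincreasing in
$t$. The choice of $g_t$ gives $v_t^\top M_{t-1}^{-1}b_{t-1}\le0$, so
\[
\|b_t\|_t^2\le\|b_{t-1}+v_t\|_{t-1}^2\le\|b_{t-1}\|_{t-1}^2+\tfrac1{2K}.
\]
Hence $|y|^2\le\|b_T\|_T^2\le K/2$. By Cauchy--Schwarz,
$|v_t\cdot y|\le\|v_t\|_T\|b_T\|_T\le\frac12$, and so
$\lambda_t\ge w_t/2>0$. Moreover,
\[
\sum_t\lambda_tg_t=\sum_tv_t-\sum_tv_tv_t^\top y=b_T-(M_T-\Id)y=y.
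\]
With $W=\sum_tw_t$, it follows that $|r|\le2|y|/W\le\sqrt{2K}/W$.

To see that $W$ is large, note that step $t$ multiplies the determinant by
$1+\|v_t\|_{t-1}^2$, while every eigenvalue of $M_T$ is at most
$1+\sum_t|v_t|^2\le(1+RW)^2$. Therefore
\[
(1+RW)^{2N}\ge\det M_T\ge\bigl(1+\tfrac1{8K}\bigr)^{K^2}\ge2^{K/8}=R^{16N^2},
\]
and $W\ge(R^{8N}-1)/R\ge R^{6N}$. As $\sqrt{2K}\le16NL\le16^{NL}=R^{4N}$, we
obtain $|r|\le R^{-2N}<R^{-N}$.

For the running time, every completed step has $1\le|g_t|<R$ and
$M_t\succeq\Id+v_tv_t^\top$, so
\[
\frac1{8KR^2}\le w_t^2\le|v_t|^2\le\det M_t\le2^t.
\]
Thus $w_t$ is a power of two with a polynomially bounded exponent. The entries
of $b_t$ and $M_t$ are then dyadic rationals of polynomial length, and the
linear systems are solved exactly by Gaussian elimination.
\end{proof}

\subsection{Reaching the Origin}

The last step is the usual rounding by Carath\'eodory's argument and Cramer's
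rule.

\begin{proof}[Proof of Theorem~\ref{thm:ce}]
Take the combination $r$ from Lemma~\ref{lem:near}, and append a coordinate
$1$ to each of its vectors. While the vectors $(g,1)$ of positive weight are
linearly dependent, find an integer dependence by Gaussian elimination, and
shift the weights along it until the first of them reaches zero. This
preserves the sum $(r,1)$. There are at most $T$ shifts. Each multiplies the
common denominator of the weights by one coefficient of the dependence, so
lengths stay polynomial.

Complete the remaining vectors, using standard unit vectors, to the columns of
an invertible integer matrix $B$ of order $N+1$. Every column has norm at most
$R$, because the integer $|g|^2$ is less than $R^2$. We have $B\mu=(r,1)$,
where $\mu\ge0$ vanishes on the added columns. Now solve
\[
B\nu=(0,1),
\]
and put $D=|\det B|$. By Cramer's rule, each $D\nu_k$ is an integer. Also
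$B(\mu-\nu)=(r,0)$, so Cramer's rule and Hadamard's inequality give
\[
|D\mu_k-D\nu_k|\le R^N|r|<1.
\]
Hence $\nu_k\ge0$ for every $k$, and $\nu_k=0$ whenever $\mu_k=0$. The
equation $B\nu=(0,1)$ therefore writes $0$ as a convex combination of vectors
in $V$, as required.
\end{proof}

The equilibrium is supported on at most $N+1$ profiles, which matches the
bound in \cite{jlb}.

\section{Extensions}

\subsection{Sorted Linear Payoff Functions}

Dai asks about the utilities $\sum_{k=1}^{n-1}c_kY_{(k)}$, where $Y_{(k)}$ is
the player's $k$th largest edge payoff, and notes that a constant number of
leading terms can be handled. The threshold argument allows arbitrary rational
coefficients $c_k$ given in the input.

Fix $p$ and $i$ as in Section~\ref{sec:max}. We have $Y_{(k)}\le a$ exactly
when fewer than $k$ edge payoffs exceed $a$. The number that exceed $a$ has
the usual generating function of a sum of independent indicators,
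\[
\prod_{q\ne p}\bigl(F_q(a)+(1-F_q(a))\,\xi\bigr).
\]
We expand it in polynomial time and add the coefficients of
$\xi^0,\dots,\xi^{k-1}$ to get $\Pr[Y_{(k)}\le a]$. Using this in place of $F$
in \eqref{eq:mean} gives $\E[Y_{(k)}]$. By linearity, these games have the
polynomial expectation property, and Theorem~\ref{thm:ce} applies.

\subsection{Necessity of Polynomial Expectation}

Dai also asks to what extent the property is necessary for a scheme. Taken
literally, it is not necessary unless $\mathrm P=\mathrm{NP}$, by a standard
strategic equivalence. Take a Max-Polymatrix game with two actions per player,
and add to $u_1$ a Boolean formula $\varphi(s_2,\dots,s_n)$ given in the
input. No regret vector changes, so the scheme of Theorem~\ref{thm:max} still
works. Yet when all edge payoffs are zero, the expected utility of player $1$
under uniform play is positive exactly when $\varphi$ is satisfiable. This
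example does not address games whose expected \emph{regrets} are hard to
compute.

\begin{thebibliography}{99}

\bibitem{dai} H.~Dai.
Polynomial expectation property for max-polymatrix games.
arXiv:2506.01343, 2025.

\bibitem{pr} C.~H. Papadimitriou and T.~Roughgarden.
Computing correlated equilibria in multi-player games.
\emph{Journal of the ACM}, 55(3):1--29, 2008.

\bibitem{jlb} A.~X. Jiang and K.~Leyton-Brown.
Polynomial-time computation of exact correlated equilibrium in compact games.
\emph{Games and Economic Behavior}, 91:347--359, 2015. arXiv:1011.0253.

\bibitem{fp} G.~Farina and C.~Pipis.
Polynomial-time computation of exact $\Phi$-equilibria in polyhedral games.
arXiv:2402.16316, 2024.

\bibitem{dn} H.~A. David and H.~N. Nagaraja.
\emph{Order Statistics}. Third edition, Wiley, 2003.

\bibitem{agg} A.~X. Jiang, K.~Leyton-Brown and N.~A.~R. Bhat.
Action-graph games.
\emph{Games and Economic Behavior}, 71(1):141--173, 2011.

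\bibitem{hs} S.~Hart and D.~Schmeidler.
Existence of correlated equilibria.
\emph{Mathematics of Operations Research}, 14(1):18--25, 1989.

\bibitem{nm} R.~Nau and K.~McCardle.
Coherent behavior in noncooperative games.
\emph{Journal of Economic Theory}, 50(2):424--444, 1990.

\bibitem{ccg} N.~Cesa-Bianchi, A.~Conconi and C.~Gentile.
A second-order perceptron algorithm.
\emph{SIAM Journal on Computing}, 34(3):640--668, 2005.

\bibitem{sakaue} S.~Sakaue.
Simple projection-free algorithm for contextual recommendation with
logarithmic regret and robustness. arXiv:2603.20826, 2026.

\bibitem{rn} A.~Rodomanov and Y.~Nesterov.
Subgradient ellipsoid method for nonsmooth convex problems.
arXiv:2106.13340, 2021.

\bibitem{cai} Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw,
A.~Mehta, R.~Paes Leme, G.~Velegkas and D.~Wang.
Efficient online inverse optimization with $O(d)$ regret.
arXiv:2609.13440, 2026.

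\bibitem{nor} A.~Nemirovski, S.~Onn and U.~G. Rothblum.
Accuracy certificates for computational problems with convex structure.
\emph{Mathematics of Operations Research}, 35(1):52--78, 2010.

\bibitem{dvz} D.~Dadush, L.~A. V\'egh and G.~Zambelli.
On finding exact solutions of linear programs in the oracle model.
arXiv:2606.11820, 2026.

\end{thebibliography}
\end{document}
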